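\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathbf{Bin}}
\newcommand{\PAR}{\mathrm{PARITY}}

\title{The Sample Complexity of Private Parity Learning\\ with Short Messages or Small Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the sample complexity of distribution-free parity learning in the robust shuffle model depends on the size of the analyzer's view. If the messages of $n$ users add up to an $s$-bit summary, then learning $d$-bit parities requires $ns=\Omega(2^d)$, even in the realizable case. The same tradeoff holds for robust secure aggregation, and for pan-private algorithms with $s$ bits of memory that learn from noisy labels. When $s=o(2^{d/2})$ this improves on the $\Omega(2^{d/2})$ lowerbounds of Nissim and Yan~\cite{NY} and of Cheu and Ullman~\cite{CU}. We also give a protocol that attains the tradeoff up to $\poly(d)$ factors.
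\end{abstract}

\section{Introduction}

In the shuffle model of differential privacy~\cite{Prochlo,CSUZZ}, users send anonymous messages to an untrusted analyzer, who learns only how many times each message was sent. In the closely related model of secure aggregation~\cite{Bonawitz}, the analyzer learns only the sum of the messages in a finite group. A protocol of either kind is \emph{robust} if it remains private when a constant fraction of the users drop out.

Lowerbounds for robust one-round protocols come from pan-privacy~\cite{DNPRY}, where an online algorithm must keep its memory private. Balcer, Cheu, Joseph, and Mao~\cite{BCJM} observed that the messages sent so far, suitably padded, can serve as such a memory. Along this route, Cheu and Ullman~\cite{CU} proved that agnostic learning of $d$-bit parities takes $\Omega(2^{d/2})$ examples in the pan-private and robust shuffle models. Nissim and Yan~\cite{NY} proved the same for distribution-free learning in the realizable case, and sketched a protocol with $O(d2^{d/2})$ users. This is a quadratic saving over non-interactive agnostic learning in the local model~\cite{ENU}.

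The protocol of~\cite{NY} keeps a noisy count for each of the $2^{d+1}$ hypotheses. We ask how large the memory in this reduction has to be. Can the quadratic saving be obtained with a few sums, with short messages, or with a small pan-private state? No obstacle comes from learning itself: the output has $d+1$ bits, and a trusted curator can learn privately after storing $O(d)$ examples in $O(d^2)$ bits, with or without label noise~\cite{KLNRS}.

\paragraph{Our results.} We show that the saving is at most proportional to the size of the memory. In the informal statements the accuracy, the robustness and $\varepsilon$ are constants, and $\delta\le 1/(8n)$.

\medskip
\noindent{\bf Theorem~\ref{thm:oneround}} (informal). {\em If a robust one-round protocol with $n$ users is a distribution-free parity learner, and its messages add up to an $s$-bit summary, then $ns=\Omega(2^d)$.}
\medskip

Thus secure aggregation must use a group whose elements have $\Omega(2^d/n)$ bits. A shuffle protocol with $\ell$-bit messages needs $2^{d-\ell}/\poly(d)$ users, even if each of them sends $2^{\poly(d)}$ messages.

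\medskip
\noindent{\bf Theorem~\ref{thm:pan}} (informal). {\em A pan-private algorithm with $s$ bits of memory that learns parities from $n$ uniform examples with label noise $\eta$ has $ns=\Omega(\eta 2^d)$.}
\medskip

Theorem~\ref{thm:upper} matches both bounds up to $\poly(d)$ factors, for constant $\eta$ and $\poly(d)\le s\le 2^{d/2}$. In particular, with public coins and messages of length $\ell\ge C\log d$, the sample complexity of distribution-free parity learning in the robust shuffle model is
$$2^{d-\ell}+2^{d/2}$$
up to $\poly(d)$ factors. Each additional bit of message length halves the number of users, until the bound of~\cite{NY} is reached. One case is left open: our tradeoff says nothing about general pan-private learners on noiseless labels. The proof of Theorem~\ref{thm:oneround} removes the noise by using the fact that messages can be added in any order.

The main new step is a thought experiment. We take a single update of a private algorithm and run it backward and forward many times, each time on a fresh example. An $s$-bit state cannot remember all these examples, so whatever it learns from an example must be stored in a part of the state that fluctuates quickly. On the other hand, the probability that the algorithm will eventually succeed is a bounded martingale, and so it fluctuates slowly. The two can hardly be correlated.

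\paragraph{Other related work.} Chen, Ghazi, Kumar, and Manurangsi~\cite{CGKM} restrict the \emph{number} of messages, and show that parity learning with $L$ messages per user takes $\Omega(2^{d/(L+1)})$ users. Their bound needs no robustness, but it never exceeds $2^{d/2}$. With neither robustness nor a limit on communication, the shuffle model is as powerful as a trusted curator~\cite{BEGI}.

Memory--sample lowerbounds for non-private parity learning were proved by Raz~\cite{Raz}, and with noise by Garg, Kothari, Liu, and Raz~\cite{GKLR}. For constant noise, bounds of this kind necessarily stop at $O(d^2)$ bits, whereas ours extends to exponential memory. Space lowerbounds caused by privacy were obtained by Dinur, Stemmer, Woodruff, and Zhou~\cite{DSWZ} under cryptographic assumptions, and unconditionally by Epasto, Lyu, and Manurangsi~\cite{ELM} for user-level continual release. Those works concern other tasks and do not require the state to be private. Chen, Choquette-Choo, Kairouz, and Suresh~\cite{CCKS} bound the communication of mean estimation under secure aggregation. Their lowerbound counts the bits needed to describe an accurate output, which in our problem is only $d+1$.

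We take the hybrid argument from~\cite{CU} and the padding from~\cite{BCJM,CU,NY}. The backward--forward chain is the multiplicative reversibilization familiar from Markov chain theory~\cite{Fill}, and the Cauchy--Schwarz step in Proposition~\ref{prop:step} is the duality used by Kipnis and Varadhan~\cite{KV}. Our protocol combines CountSketch~\cite{CCF} with recursive subsampling~\cite{IW,BO}.

\section{Preliminaries}

\subsection{Pan-privacy and the shuffle model with bounded size}

Let $X=\{\pm1\}^d$ and let $\mathcal Z=X\times\{\pm1\}$ be the set of labeled examples. Datasets in $\mathcal Z^n$ are \emph{neighbors} if they differ in one entry.

\begin{definition}[differential privacy~\cite{DMNS}]
A randomized map $M$ on $\mathcal Z^n$ is $(\varepsilon,\delta)$-private if $\Pr[M(z)\in T]\le e^\varepsilon\Pr[M(z')\in T]+\delta$ for all neighbors $z,z'$ and all events $T$.
\end{definition}

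An \emph{online mechanism} draws an initial state $S_0$, sets $S_t=M_t(S_{t-1},z_t)$ for $t=1,\dots,n$, and computes its output from $S_n$. The updates $M_t$ are arbitrary randomized maps, each using fresh coins. The mechanism \emph{uses $s\ge1$ bits} if each $S_t$ has at most $2^s$ possible values.

\begin{definition}[pan-privacy~\cite{DNPRY}]
An online mechanism is $(\varepsilon,\delta)$-pan-private if for every $t$ the pair consisting of $S_t$ and the output is $(\varepsilon,\delta)$-private. It has \emph{$(\varepsilon,\delta)$-private states} if it meets the weaker requirement that each $S_t$ is $(\varepsilon,\delta)$-private.
\end{definition}

The next definition treats shuffling and secure aggregation together.

\begin{definition}[robust one-round protocol, after~\cite{BCJM}]
A one-round protocol consists of a commutative monoid $(G,+)$, independent randomizers $R_1,\dots,R_n:\mathcal Z\to G$, and an analyzer that receives $\sum_i R_i(z_i)$. It is $\gamma$-robust and $(\varepsilon,\delta)$-private if $\sum_{i\in H}R_i(z_i)$ is $(\varepsilon,\delta)$-private for every $H\subseteq[n]$ with $|H|\ge\gamma n$. It has \emph{width} $s\ge1$ if for every $H\subseteq[n]$ this sum has at most $2^s$ possible values.
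\end{definition}

In secure aggregation $G$ is a finite abelian group and the width is $\log_2|G|$. In the shuffle model with message alphabet $Y$, the shuffled list is equivalent to its histogram, so $G=\mathbb N^Y$. If $|Y|\le2^\ell$ and each user sends at most $L$ messages, the protocol has width
\begin{equation}\label{eq:width}
s=2^\ell\log_2(nL+1).
\end{equation}
As in~\cite{CU}, we allow public coins. They are not counted in the size, and privacy is required for every value that they take. Our lowerbounds are proved for each fixed value and then averaged.

\subsection{Private learning}

For $r\subseteq[d]$ let $\chi_r(x)=\prod_{i\in r}x_i$. For $1\le k\le d$ let $\PAR_{d,k}=\{\pm\chi_r:|r|\le k\}$, and let $\PAR_d=\PAR_{d,d}$. Throughout,
$$N=\binom d{\le k},$$
and $\E_r$ denotes the average over the $N$ sets $r$ of size at most $k$. Asymptotic statements refer to $d\to\infty$.

\begin{definition}
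An algorithm is an \emph{$(\alpha,\beta)$ distribution-free learner} for a class $\mathcal C$ if for every distribution $D$ on $X$ and every $c\in\mathcal C$, given i.i.d.\ examples $(x,c(x))$ with $x\sim D$, it outputs with probability at least $1-\beta$ a hypothesis $h:X\to\{\pm1\}$ with $\Pr_{x\sim D}[h(x)\ne c(x)]\le\alpha$. It is an \emph{$(\alpha,\beta)$ agnostic learner} if for every distribution on $\mathcal Z$, with probability at least $1-\beta$, the error of $h$ exceeds that of the best $c\in\mathcal C$ by at most $\alpha$.
\end{definition}

The hypothesis need not belong to $\mathcal C$. An agnostic learner is in particular a distribution-free learner.

\subsection{Noisy parity distributions}

Let $U$ be the uniform distribution on $\mathcal Z$ and let $\phi_r(x,y)=y\chi_r(x)$. The functions $\phi_r$ have mean zero and are orthonormal in $L_2(U)$. For $0\le\eta\le1$ define
$$P_{r,\eta}(z)=\bigl(1+(1-\eta)\phi_r(z)\bigr)\,U(z).$$
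Under $P_{r,\eta}$ the point $x$ is uniform, and its label $\chi_r(x)$ is replaced by a random sign with probability $\eta$. These are the hard distributions of~\cite{CU}. Note that $P_{r,\eta}\ge\eta U$ pointwise.

Say that $h$ is \emph{$\theta$-correlated} with $r$ if $\E_x[h(x)\chi_r(x)]\ge\theta$ for uniform $x$. Parseval's identity gives the following.

\begin{fact}\label{fact:list}
For $\theta>0$, a hypothesis $h:X\to\{\pm1\}$ is $\theta$-correlated with at most $\theta^{-2}$ sets $r$.
\end{fact}

\subsection{Standard inequalities}

Entropy and mutual information are measured in nats.

\begin{fact}\label{fact:info}
If $Z_1,\dots,Z_n$ are independent, then $\sum_jI(Z_j;B)\le I(Z_1,\dots,Z_n;B)\le H(B)$.
\end{fact}

\begin{fact}[binomial mechanism, see~\cite{CSUZZ,GGKPV}]\label{fact:binomial}
There is a constant $C_0$ with the following property. If $\varepsilon_0,\delta_0\in(0,1)$, $\zeta\le1/2$ and $n_0\zeta\ge C_0\varepsilon_0^{-2}\ln(2/\delta_0)$, then adding $\Bin(n_0,\zeta)$ noise to an integer-valued query of sensitivity one is $(\varepsilon_0,\delta_0)$-private.
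\end{fact}

\section{A lowerbound on the sample complexity of parity learning with bounded size}

\subsection{From a small private state to an inequality for one update}

Fix an online mechanism for streams of length $n$ that uses $s$ bits and has $(\varepsilon,\delta)$-private states. Run it on $z_1,\dots,z_n\sim U$ and fix a time $t\in[n]$. Let $\mu$ be the distribution of $S_t$, and for $a$ in its support let
$$q(a,z)=\frac{\Pr[S_t=a\mid z_t=z]}{\mu(a)},\qquad p(a,z)=\min\{q(a,z),e^\varepsilon\}-1 .$$
Thus $q(a,\cdot)$ is the density, with respect to $U$, of the last example given that $S_t=a$. The next observation is our only use of privacy.

\begin{observation}\label{obs:flat}
$\E_{\mu\times U}\bigl[q-\min\{q,e^\varepsilon\}\bigr]\le\delta$.
\end{observation}

\begin{proof}
Fix $z$ and let $T=\{a:q(a,z)>e^\varepsilon\}$. Average the privacy inequality for $T$ over the other examples and over a replacement for $z_t$ drawn from $U$. This gives $\Pr[S_t\in T\mid z_t=z]-e^\varepsilon\mu(T)\le\delta$. The left side equals $\E_{a\sim\mu}[q(a,z)-\min\{q(a,z),e^\varepsilon\}]$.
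\end{proof}

Algorithm~\ref{alg:replay} repeatedly undoes and redoes the $t$-th update. It is used only in the analysis.

\begin{algorithm}[ht]
\caption{Replay, a stationary chain built from the $t$-th update\label{alg:replay}}
Draw $B_0\sim\mu$\;
\For{$j\in[n]$}{
Draw $A_j$ from the distribution of $S_{t-1}$ conditioned on $S_t=B_{j-1}$\;
Draw a fresh example $Z_j\sim U$\;
$B_j\leftarrow M_t(A_j,Z_j)$\;
}
\end{algorithm}

By induction, each triple $(A_j,Z_j,B_j)$ is distributed as $(S_{t-1},z_t,S_t)$. Let $Q$ be the transition matrix of the Markov chain $(B_j)$. Then
$$\mu(a)Q(a,a')=\E\bigl[\Pr[S_t=a\mid S_{t-1}]\cdot\Pr[S_t=a'\mid S_{t-1}]\bigr]$$
is symmetric in $a,a'$. So $Q$ is self-adjoint on $L_2(\mu)$, and $\langle f,Qf\rangle=\E\bigl[\E[f(S_t)\mid S_{t-1}]^2\bigr]$. It follows that the eigenvalues of $Q$ lie in $[0,1]$ and that
\begin{equation}\label{eq:dirichlet}
\langle f,(I-Q)f\rangle=\E\bigl[\Var(f(S_t)\mid S_{t-1})\bigr].
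\end{equation}
On functions of $(a,z)$ we let $Q$ act on the first argument.

\begin{proposition}\label{prop:replay}
$\displaystyle\sum_{j=0}^{n-1}\E_{\mu\times U}\bigl[(Q^jp)^2\bigr]\le8e^\varepsilon(s+n\delta)$.
\end{proposition}

\begin{proof}
Given $B_j$, the state $B_n$ is independent of $Z_j$. Using the symmetry above,
$$\Pr[Z_j=z,B_n=a']=U(z)\sum_a\mu(a)q(a,z)Q^{n-j}(a,a')=U(z)\mu(a')\,(Q^{n-j}q)(a',z).$$
Let $\psi(u)=u\ln u-u+1$. Since $Q^{n-j}q$ has mean one, $I(Z_j;B_n)=\E_{\mu\times U}[\psi(Q^{n-j}q)]$. The examples $Z_j$ are independent and $B_n$ has at most $2^s$ values, so by Fact~\ref{fact:info}
\begin{equation}\label{eq:entropy}
\sum_{j=0}^{n-1}\E_{\mu\times U}[\psi(Q^jq)]\le s .
\end{equation}
From $\ln\sqrt u\ge1-1/\sqrt u$ we get $\psi(u)\ge(\sqrt u-1)^2$. Hence, whenever $0\le\tilde u\le\min\{u,e^\varepsilon\}$,
$$(\tilde u-1)^2\le4e^\varepsilon(\sqrt{\tilde u}-1)^2\le8e^\varepsilon\Bigl((\sqrt u-1)^2+(\sqrt u-\sqrt{\tilde u})^2\Bigr)\le8e^\varepsilon\bigl(\psi(u)+u-\tilde u\bigr).$$
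Apply this pointwise to $u=Q^jq$ and $\tilde u=Q^j\min\{q,e^\varepsilon\}=1+Q^jp$. Because $Q$ preserves $\mu$, Observation~\ref{obs:flat} gives $\E[u-\tilde u]\le\delta$. Now sum over $j$ and use~\eqref{eq:entropy}.
\end{proof}

We deduce that a function of the state can be correlated with the last example only to the extent that it fluctuates during the update. Put $\Lambda=16e^\varepsilon s/N$.

\begin{proposition}\label{prop:step}
Assume $n\delta\le1$. For every family of functions $f_r$ from states to $[0,1]$,
$$\bigl|\E_r\E[\phi_r(z_t)f_r(S_t)]\bigr|\le\delta+\sqrt{\Lambda\Bigl(2\,\E_r\E\bigl[\Var(f_r(S_t)\mid S_{t-1})\bigr]+\frac1n\Bigr)} .$$
\end{proposition}

\begin{proof}
Let $p_r(a)=\E_{z\sim U}[p(a,z)\phi_r(z)]$. As $\phi_r$ has mean zero,
$$\E[\phi_r(z_t)f_r(S_t)]=\E_{\mu\times U}[(q-1)\phi_rf_r],$$
and by Observation~\ref{obs:flat} this is within $\delta$ of $\langle p_r,f_r\rangle$.

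The operator $W=\sum_{j=0}^{n-1}Q^{2j}$ is positive definite, so by the Cauchy--Schwarz inequality
$$\bigl(\E_r\langle p_r,f_r\rangle\bigr)^2\le\E_r\langle p_r,Wp_r\rangle\cdot\E_r\langle f_r,W^{-1}f_r\rangle .$$
For the first factor, note that $(Q^jp_r)(a)$ is the coefficient of $\phi_r$ in $(Q^jp)(a,\cdot)$. Bessel's inequality and Proposition~\ref{prop:replay} give
$$\E_r\langle p_r,Wp_r\rangle=\sum_{j=0}^{n-1}\E_r\|Q^jp_r\|^2\le\frac{8e^\varepsilon(s+n\delta)}N\le\Lambda .$$
For the second factor, every eigenvalue $\lambda\in[0,1]$ of $Q$ satisfies
$$\Bigl(2(1-\lambda)+\frac1n\Bigr)\sum_{j=0}^{n-1}\lambda^{2j}\ge(1-\lambda^2)\sum_{j=0}^{n-1}\lambda^{2j}+\lambda^{2n}=1 .$$
Therefore $W^{-1}\preceq2(I-Q)+I/n$. The claim follows from~\eqref{eq:dirichlet} and $\|f_r\|\le1$.
\end{proof}

\subsection{From one update to pan-private learning}

Write $S_n(P)$ for the distribution of the final state when the examples are i.i.d.\ from $P$. In the next theorem the average over $r$ is outside the distance, so the bound applies even to a distinguisher who knows $r$. We will need this in Section~\ref{sec:oneround}.

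\begin{theorem}\label{thm:dist}
If an online mechanism uses $s$ bits and has $(\varepsilon,\delta)$-private states, then for every $0<\eta\le1$,
$$\E_r\,d_{TV}\bigl(S_n(P_{r,\eta}),S_n(U)\bigr)\le n\delta+20\sqrt{\frac{e^\varepsilon ns}{\eta N}} .$$
\end{theorem}

\begin{proof}
The right side equals $n\delta+5\sqrt{n\Lambda/\eta}$, so we may assume that $n\delta\le1$ and $n\Lambda\le\eta$.

For each $r$, let $g_{n,r}$ be the indicator of a set of states whose probability under $S_n(P_{r,\eta})$ exceeds its probability under $S_n(U)$ by the total variation distance. Going backward in time, define
$$g_{t-1,r}(a)=\E_{z\sim P_{r,\eta}}\bigl[g_{t,r}(M_t(a,z))\bigr]\in[0,1],$$
where the expectation includes the coins of $M_t$. From now on the states $S_t$ are those of a run on examples from $U$. Write $G_t=g_{t,r}(S_t)$, and let $\E$ include the average over $r$. The quantity to be bounded is $\E[G_0]-\E[G_n]$.

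Let $v_t$ be the variance created at step $t$ if that one example is drawn from $P_{r,\eta}$:
$$v_t=\E\;\E_{z\sim P_{r,\eta}}\Bigl[\bigl(g_{t,r}(M_t(S_{t-1},z))-G_{t-1}\bigr)^2\Bigr],\qquad v=\sum_{t=1}^nv_t .$$
Substituting the density of $P_{r,\eta}$ in the first and second moments of $g_{t,r}(M_t(S_{t-1},z))$, we get
\begin{align}
\E[G_{t-1}]&=\E[G_t]+(1-\eta)\,\E[\phi_r(z_t)G_t],\label{eq:first}\\
\E[G_{t-1}^2]+v_t&=\E[G_t^2]+(1-\eta)\,\E[\phi_r(z_t)G_t^2].\label{eq:second}
\end{align}
Since $P_{r,\eta}\ge\eta U$, we have $\E[(G_t-G_{t-1})^2]\le v_t/\eta$. Also $|G_t^2-G_{t-1}^2|\le2|G_t-G_{t-1}|$. As $G_{t-1}$ is determined by $r$ and $S_{t-1}$,
\begin{equation}\label{eq:variances}
\E[\Var(G_t\mid r,S_{t-1})]\le v_t/\eta,\qquad\E[\Var(G_t^2\mid r,S_{t-1})]\le4v_t/\eta .
\end{equation}

We first bound $v$. Sum~\eqref{eq:second} over $t$, apply Proposition~\ref{prop:step} to $f_r=g_{t,r}^2$, and use~\eqref{eq:variances} and the concavity of the square root:
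$$v\le1+n\delta+\sum_{t=1}^n\sqrt{\Lambda\Bigl(\frac{8v_t}\eta+\frac1n\Bigr)}\le2+\sqrt{n\Lambda\Bigl(\frac{8v}\eta+1\Bigr)}\le2+\sqrt{8v+1}.$$
This forces $v\le12$. Treating~\eqref{eq:first} in the same way, with $f_r=g_{t,r}$, we conclude that
\[
\E[G_0]-\E[G_n]\le n\delta+\sqrt{n\Lambda\Bigl(\frac{2v}\eta+1\Bigr)}\le n\delta+5\sqrt{n\Lambda/\eta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:pan}
Fix $\alpha<1/2$, and let $\delta\le1/(8n)$ and $0<\eta\le1$. Let $M$ be an $(\varepsilon,\delta)$-pan-private mechanism that uses $s$ bits. Suppose that for every $|r|\le k$, given $n$ examples from $P_{r,\eta}$, with probability at least $3/4$ it outputs a hypothesis that differs from $\chi_r$ on at most an $\alpha$ fraction of $X$. Then
$$ns=\Omega\bigl(\eta N/e^{\varepsilon}\bigr).$$
In particular, if $M$ is an $(\alpha,1/4)$ agnostic learner for $\PAR_{d,k}$ then $ns=\Omega(N/e^\varepsilon)$.
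\end{theorem}

\begin{proof}
Let $\theta=1-2\alpha$ and consider the event that the output is $\theta$-correlated with $r$. Under $P_{r,\eta}$ it has probability at least $3/4$. Under $U$ the output does not depend on $r$, so by Fact~\ref{fact:list} its probability, averaged over $r$, is at most $1/(\theta^2N)=o(1)$. Theorem~\ref{thm:dist} gives $5/8-o(1)\le20\sqrt{e^\varepsilon ns/(\eta N)}$.

For an agnostic learner take $\eta=1/2-\alpha$. The excess error of $h$ on $P_{r,\eta}$ is $(1-\eta)\Pr_x[h(x)\ne\chi_r(x)]$. So the first part applies with $\alpha/(1-\eta)<1/2$ in place of $\alpha$.
\end{proof}

\subsection{From noisy labels to realizable learning in one round}\label{sec:oneround}

Theorem~\ref{thm:dist} is vacuous at $\eta=0$, and a learner for the realizable case promises nothing on noisy labels. We get around this by moving from random labels to correct labels in stages, each time correcting half of the labels that are still random. The users affected by a stage see noise rate $1/2$. We add up their messages first, and leave the users with correct labels to the distinguisher, who knows $r$.

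Fix a $\gamma$-robust $(\varepsilon,\delta)$-private protocol of width $s$, a number $0<\rho<1-\gamma$, and a number $\theta>0$. Algorithm~\ref{alg:hybrid} describes stage $j\ge0$. The padding example $(1^d,1)$ is consistent with every $\chi_r$.

\begin{algorithm}[ht]
\caption{Hybrid$_j$, the protocol on partly corrected labels\label{alg:hybrid}}
Choose $r$ uniformly among the sets of size at most $k$\;
Put each user in $I_0$ independently with probability $\rho$\;
For $i=1,\dots,j$, put each user of $I_{i-1}$ in $I_i$ independently with probability $1/2$\;
Give each user outside $I_0$ the example $(1^d,1)$\;
Give each user in $I_0\setminus I_j$ an independent example from $P_{r,0}$\;
Give each user in $I_j$ an independent example from $U$\;
Run the protocol and obtain a hypothesis $h$\;
Accept if $|I_0|\le(1-\gamma)n$ and $h$ is $\theta$-correlated with $r$\;
\end{algorithm}

Let $\mathrm{acc}_j$ be the probability that Hybrid$_j$ accepts.

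\begin{proposition}\label{prop:hybrid}
For every $j\ge0$, $\;\mathrm{acc}_{j+1}-\mathrm{acc}_j\le2^{-j}n\delta+20\sqrt{2^{1-j}e^\varepsilon ns/N}$.
\end{proposition}

\begin{proof}
The pair $(I_0,I_j)$ has the same distribution in the two experiments and is independent of $r$. Condition on it. If $|I_0|>(1-\gamma)n$ then both experiments reject. Otherwise let $i_1,i_2,\dots$ be the users in $I_j$, and consider the online mechanism
$$S_0=\sum_{i\notin I_0}R_i(1^d,1),\qquad S_t=S_{t-1}+R_{i_t}(z_t)\quad(1\le t\le|I_j|).$$
It does not depend on $r$. Each state is the sum of the messages of a fixed set of at least $\gamma n$ users, so the mechanism uses $s$ bits and has $(\varepsilon,\delta)$-private states.

In Hybrid$_j$ its examples are i.i.d.\ from $U$. In Hybrid$_{j+1}$, after averaging over $I_{j+1}$, they are i.i.d.\ from $\frac12U+\frac12P_{r,0}=P_{r,1/2}$. By commutativity, both experiments then apply the same randomized test, which depends on $r$, to the final state. The test adds the messages of the users in $I_0\setminus I_j$, runs the analyzer, and checks the correlation. By Theorem~\ref{thm:dist}, the conditional acceptance probabilities differ by at most
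$$|I_j|\delta+20\sqrt{2e^\varepsilon|I_j|s/N}.$$
This is concave and increasing in $|I_j|$, and $\E|I_j|\le2^{-j}n$.
\end{proof}

\begin{theorem}\label{thm:oneround}
Fix $0<\gamma<1$ and $\alpha<(1-\gamma)/2$, and let $\delta\le1/(8n)$. If a $\gamma$-robust $(\varepsilon,\delta)$-private one-round protocol of width $s$ is an $(\alpha,1/4)$ distribution-free learner for $\PAR_{d,k}$, then
$$ns=\Omega\left(e^{-\varepsilon}\binom d{\le k}\right).$$
In particular, for $k=d$ and $\varepsilon=O(1)$, a shuffle protocol in which each user sends at most $L$ messages of $\ell$ bits has $n\log(nL+1)=\Omega(2^{d-\ell})$.
\end{theorem}

\begin{proof}
Fix $\rho$ with $2\alpha<\rho<1-\gamma$ and let $\theta=1-2\alpha/\rho$. Let $D$ be the distribution that is uniform on $X$ with probability $\rho$ and equals $1^d$ otherwise. A hypothesis with error at most $\alpha$ with respect to $D$ and $\chi_r$ is $\theta$-correlated with $r$.

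We first check that $n$ is large. Once the unlabeled points and all coins are fixed, the protocol has at most $2^n$ possible outputs. By Fact~\ref{fact:list}, $3/4\le2^n/(\theta^2N)$. So $n\to\infty$, and Chebyshev's inequality gives $\Pr[|I_0|>(1-\gamma)n]=o(1)$.

As $j\to\infty$, the set $I_j$ is empty with probability tending to one. The input of Hybrid$_j$ therefore converges in distribution to a sample from $D$ labeled by $\chi_r$, and $\lim_j\mathrm{acc}_j\ge3/4-o(1)$. In Hybrid$_0$ the input is independent of $r$, so $\mathrm{acc}_0\le1/(\theta^2N)=o(1)$. Summing Proposition~\ref{prop:hybrid} over $j$ yields
$$\frac34-o(1)\le2n\delta+100\sqrt{e^\varepsilon ns/N}.$$
Since $2n\delta\le1/4$, the first claim follows. The second follows from~\eqref{eq:width}.
\end{proof}

The theorem covers the parameters $\gamma=1/3$ and $\alpha,\beta<1/4$ considered in~\cite{NY}. Some dependence on $L$ is unavoidable, as a sufficiently large count of a single symbol can encode a whole histogram.

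\subsection{Tightness of the lowerbound}

When $s>\sqrt N$ the bounds of~\cite{CU,NY} take over. We record that they hold in our range of parameters.

\begin{observation}\label{obs:sqrt}
Under the hypotheses of Theorem~\ref{thm:pan} or Theorem~\ref{thm:oneround}, also $n=\Omega(\sqrt N/e^\varepsilon)$.
\end{observation}

\begin{proof}
Since $|p|\le e^\varepsilon$, Bessel's inequality gives $\E_r\|p_r\|\le e^\varepsilon/\sqrt N$. So the left side in Proposition~\ref{prop:step} is at most $\delta+e^\varepsilon/\sqrt N$. By~\eqref{eq:first}, the left side in Theorem~\ref{thm:dist} is at most $n(\delta+e^\varepsilon/\sqrt N)$. Use this bound in the two proofs.
\end{proof}

We now match the tradeoff for smaller $s$. A hashed histogram alone is not enough, because a distribution-free learner may face heavy points whose collisions drown out the signal. The analyzer below peels off such points one scale at a time.

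\begin{theorem}\label{thm:upper}
Fix $\alpha,\beta,\gamma,\varepsilon\in(0,1)$ and let $\delta\ge2^{-\poly(d)}$. There is a constant $C$ such that for large $d$ and every power of two $m$ with $Cd^2\le m\le2^{d/2}$, the class $\PAR_d$ has an $(\alpha,\beta)$ agnostic learner with
$$n=O\left(\frac{2^d}m\cdot d^3\sqrt{\log(d/\delta)}\right)$$
examples, which can be implemented as any of the following:
\begin{enumerate}
\item a $\gamma$-robust $(\varepsilon,\delta)$-private public-coin shuffle protocol over an alphabet of size $O(d^3m)$, in which a user sends $O(d^3m)$ messages in the worst case and $\poly(d)$ in expectation;
\item a $\gamma$-robust $(\varepsilon,\delta)$-private public-coin secure aggregation protocol of width $m\cdot\poly(d)$;
\item an $(\varepsilon,\delta)$-pan-private mechanism that uses $m\cdot\poly(d)$ bits.
\end{enumerate}
\end{theorem}

\paragraph{The protocol.} Let $T=O(d^3)$ be an upper bound on the number of rows defined below, and set
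$$\kappa=C_0\Bigl(\frac{2T}\varepsilon\Bigr)^2\ln\frac{4T}\delta,\qquad\nu=\sqrt{4\kappa/\gamma},\qquad n=\lceil C\nu2^d/m\rceil,\qquad\zeta=\frac\kappa{\gamma n}.$$
For large $d$ we have $\zeta\le1/2$. Let $J$ be the integer with $m\nu\le n2^{-J}<2m\nu$. The bounds on $m$ give $0\le J\le d$.

The public coins define $O(d)$ independent \emph{copies} of the following structure. There are sets $X=X_0\supseteq X_1\supseteq\dots\supseteq X_J$, where $X_{j+1}$ consists of the points of $X_j$ that a random function $X\to\{0,1\}$ maps to $1$. Each level $j$ has $O(d)$ \emph{rows}, and level $J$ has one more, the \emph{last row}. A row consists of random functions $\pi:X\to[m]$ and $\sigma:X\to\{\pm1\}$. All these functions are drawn independently from $4$-wise independent families, so they are described by $\poly(d)$ bits in total.

A message names a row, a bucket in $[m]$ and a sign, so the alphabet $Y$ has size at most $2Tm$. For every row of every level $j$ with $x\in X_j$, in every copy, a user holding $(x,y)$ sends the message $(\text{row},\pi(x),y\sigma(x))$. As noise, the user also sends each symbol of $Y$ independently with probability $\zeta$.

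\paragraph{The analyzer.} Fix the dataset and let $w(x)=\sum_{i:x_i=x}y_i$, so that $\|w\|_1\le n$. For $u\in\mathbb R^X$ write $\hat u(r)=\sum_xu(x)\chi_r(x)$. The analyzer's goal is to estimate every $\hat w(r)$.

Consider a row of level $j$ and a bucket $c$. The difference between the counts of the two signs is $\sum_{x\in X_j:\pi(x)=c}\sigma(x)w(x)+\xi_c$. The noises $\xi_c$ are independent, with mean zero and variance at most $\nu^2$. Suppose that $u$ is supported on $X_j$ and differs there from $w$ by a vector known to the analyzer. By linearity, the analyzer can compute the \emph{row estimate}
\begin{equation}\label{eq:row}
\tilde u(x)=u(x)+\sigma(x)\Bigl(\xi_{\pi(x)}+\sum_{x'\ne x:\;\pi(x')=\pi(x)}\sigma(x')u(x')\Bigr),\qquad x\in X_j .
\end{equation}
Algorithm~\ref{alg:peel} decodes one copy. The analyzer does not know the vectors $u_j$ and $e_j$. On $X_j$, however, each of them differs from $w$ by a sum of the known vectors $a_i$, so their row estimates are available.

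\begin{algorithm}[ht]
\caption{PeelAndHalve, an estimator for $\hat w$ from one copy\label{alg:peel}}
Define $u_0=w$\;
\For{$j=0,\dots,J$}{
$\tau_j\leftarrow84\,n2^{-j}/m$\;
$\bar u_j\leftarrow$ the pointwise median of the estimates of $u_j$ from the rows of level $j$, excluding the last row\;
$a_j(x)\leftarrow\mathrm{sign}(\bar u_j(x))\cdot\max\{|\bar u_j(x)|-\tau_j,0\}$ for $x\in X_j$, and $0$ elsewhere\;
Define $e_j=u_j-a_j$ and, if $j<J$, $u_{j+1}=e_j\mathbf 1_{X_{j+1}}$\;
}
$\tilde e\leftarrow$ the estimate of $e_J$ from the last row\;
\Return{$F(r)=\sum_{j=0}^J2^j\hat a_j(r)+2^J\sum_{x\in X_J}\tilde e(x)\chi_r(x)$ for all $r$}
\end{algorithm}

\begin{proposition}\label{prop:peel}
For every dataset and every $r$, $\;\Pr\bigl[|F(r)-\hat w(r)|>\alpha n/2\bigr]\le1/5$.
\end{proposition}

\begin{proof}
Let $\mathcal G_j$ be the event that for all $i\le j$ we have $\|w\mathbf 1_{X_i}\|_1\le20n2^{-i}$, and $|\bar u_i-u_i|\le\tau_i$ on $X_i$. The second condition implies $|e_i|\le\min\{|u_i|,2\tau_i\}$ pointwise. So on $\mathcal G_j$, by induction, $|e_j|\le|u_j|\le|w|\mathbf 1_{X_j}$ and
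\begin{equation}\label{eq:residual}
\|e_j\|_2^2\le2\tau_j\|e_j\|_1=O(n^24^{-j}/m).
\end{equation}

We claim that $\Pr[\mathcal G_J]\ge9/10$. The sequence $2^j\|w\mathbf 1_{X_j}\|_1$ is a nonnegative martingale with mean at most $n$, so it ever exceeds $20n$ with probability at most $1/20$. Suppose that $\mathcal G_{j-1}$ holds (vacuously, if $j=0$) and that $\|w\mathbf 1_{X_j}\|_1\le20n2^{-j}$. The rows of level $j$ and their noise are independent of $u_j$ and of this event. By~\eqref{eq:row}, each row estimate of $u_j(x)$ has expected absolute error at most $\nu+\|u_j\|_1/m\le\tau_j/4$. It therefore errs by more than $\tau_j$ with probability at most $1/4$. With $O(d)$ rows per level, a Chernoff bound and a union bound over $x$ and $j$ show that the medians contribute at most $1/20$ to the failure probability. This proves the claim.

Substituting $a_j=u_j-e_j$ in the definition of $F$ gives
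$$F(r)-\hat w(r)=\sum_{j<J}2^j\bigl(2\hat u_{j+1}(r)-\hat e_j(r)\bigr)+2^J\sum_{x\in X_J}\bigl(\tilde e(x)-e_J(x)\bigr)\chi_r(x).$$
Condition on levels $0,\dots,j$. Then $2\hat u_{j+1}(r)-\hat e_j(r)$ is the sum of the numbers $e_j(x)\chi_r(x)$ with pairwise independent uniform signs, and has second moment $\|e_j\|_2^2$. By~\eqref{eq:residual}, on $\mathcal G_j$ the $j$-th term has conditional second moment $O(n^2/m)$.

For the final term, condition on everything except the last row and its noise. By~\eqref{eq:row} and $4$-wise independence, its second moment is at most
$$4^J|X_J|\Bigl(\nu^2+\frac{2\|e_J\|_2^2}m\Bigr).$$
On $\mathcal G_J$ this is $O(4^J|X_J|\nu^2)$, by~\eqref{eq:residual} and $n2^{-J}<2m\nu$. Since $\E|X_J|=2^{d-J}$ and $2^J\le n/(m\nu)$, the latter has expectation $O(n\nu2^d/m)$. Altogether,
$$\E\bigl[|F(r)-\hat w(r)|\cdot\mathbf 1_{\mathcal G_J}\bigr]=O\Bigl(\frac{dn}{\sqrt m}+\sqrt{\frac{n\nu2^d}m}\Bigr)=O\Bigl(\frac n{\sqrt C}\Bigr),$$
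where the hidden constants are absolute. For large $C$ this is at most $\alpha n/20$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Accuracy.} The analyzer takes the median $\bar F(r)$ over the $O(d)$ copies, and outputs the parity $b\chi_r$ that maximizes $b\bar F(r)$. By Proposition~\ref{prop:peel}, a Chernoff bound and a union bound, with probability at least $1-\beta/2$ we have $|\bar F(r)-\hat w(r)|\le\alpha n/2$ for all $r$. The empirical error of $b\chi_r$ is $\frac12-\frac{b\hat w(r)}{2n}$, so the output minimizes it to within $\alpha/2$. As $n\ge2^{d/2}$, Hoeffding's inequality shows that with probability at least $1-\beta/2$ all $2^{d+1}$ empirical errors are within $\alpha/4$ of the true errors.

\emph{Shuffling and secure aggregation.} Replacing one example changes at most $2T$ counts, each by one. If $n_0\ge\gamma n$ users participate, every count receives independent $\Bin(n_0,\zeta)$ noise, and $n_0\zeta\ge\kappa$. Fact~\ref{fact:binomial} with $\varepsilon_0=\varepsilon/(2T)$ and $\delta_0=\delta/(2T)$, together with basic composition, gives $(\varepsilon,\delta)$-privacy. A user sends at most $T+2Tm$ messages, and at most $T+2Tm\zeta\le T(1+\nu)$ in expectation. No count exceeds $2n$, so the histogram can also be computed by secure aggregation over $\mathbb Z_{2n+1}^Y$.

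\emph{Pan-privacy.} The mechanism stores the hash functions and one counter per symbol. It initializes the counters with independent $\Bin(n,\zeta)$ noise and adds the data-dependent messages of each example as it arrives. As in~\cite{DNPRY,BCJM}, it adds a second, independent batch of the same noise before decoding. The variance of each $\xi_c$ is at most $4n\zeta=\nu^2$, so the accuracy analysis is unchanged. If two neighboring streams differ at or before the time of the intrusion, the first batch makes the state private, and the output is a post-processing of that state. If they differ later, the states are identically distributed, and conditioned on the state the second batch makes the output private.
\end{proof}

\end{document}
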